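\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\BB{\mathbb B}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\roof}{roof}

\begin{document}

\title{On the Best Quadratization of a Pseudo-Boolean Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every pseudo-Boolean function we determine, up to constant factors, the least total coefficient size and the least range of a quadratization. In fixed degree we also determine how far below the function's average the best roof duality bound lies. The optimal coefficients and bound are reached with almost linearly many new variables. The optimal range is reached with $2^{n/2}n^{O(1)}$ new variables, which in the worst case is essentially the number that any quadratization needs.
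\end{abstract}

\section{Introduction}

Let $\BB=\{0,1\}$ and $[n]=\{1,\ldots,n\}$. A pseudo-Boolean function $f:\BB^n\to\RR$ can be written in exactly one way as
\[
f(x)=\sum_{S\subseteq[n]}a_S\prod_{i\in S}x_i .
\]
Its \emph{degree} is the largest $|S|$ with $a_S\neq0$, and its \emph{length} is $\ell=n+\sum_{a_S\ne0}|S|$. We write $\partial_if=f|_{x_i=1}-f|_{x_i=0}$, and $\avg f$ for the average of $f$ over $\BB^n$.

A standard way to minimize $f$, in computer vision as well as on Ising machines, is to express it as the minimum of a quadratic function over some new variables. One then applies roof duality \cite{HHS84} or another quadratic method. A function has infinitely many such quadratizations, and the outcome depends heavily on the choice. Boros and Gruber \cite{BG14} single out large coefficients and positive quadratic terms as the features that make a quadratization hard to minimize, even approximately. They ask whether better quadratizations become available if exponentially many new variables are allowed.

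The number of new variables is by now fairly well understood \cite{ABCG17,BCR20}. Much less is known about how good a quadratization of a given function can be. We show that this is governed by two parameters. The first is $\Lambda(f)=\sum_i\max|\partial_if|$. The second, $\rho(f)$, is the least diameter of a rectangular Euclidean box on whose vertices $f$ agrees with a concave $1$-Lipschitz function. For every $f$, and with no restriction on the number of new variables:
\begin{itemize}
\item The least possible sum of absolute values of the coefficients is $\Theta(\Lambda(f))$ (Theorem~\ref{t-weight}).
\item In fixed degree, the best possible roof dual is $\avg f-\Theta(\Lambda(f))$ (Theorem~\ref{t-roof}).
\item The least possible range $\max g-\min g$ of a quadratization $g$ is $\Theta(\rho(f))$ (Theorem~\ref{t-range}).
\end{itemize}

The first two optima are attained with $\ell(\log\ell)^{O(1)}$ new variables, so for these two measures exponentially many variables gain only a constant factor. For cubic functions the construction takes polynomial time. For typical polynomials of degree $d\ge3$ it beats every term-wise method by a factor of order $n^{d/2-1}$.

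We also show that quality is compatible with economy. Every $f:\BB^n\to[0,1]$ has a quadratization of range $O(n)$ with $2^{n/2}n^{O(1)}$ new variables. It also has one with a polynomial roof duality gap and $O(2^{(1/2+\varepsilon)n})$ new variables (Theorem~\ref{t-positive}). For the known construction with $O(2^{n/2})$ variables, the guarantees on both quantities are exponential.

\section{Basic Model and Literature Review}

A \emph{quadratization} of $f$ is a quadratic function $g(x,w)$ of binary variables such that $f(x)=\min_wg(x,w)$ for all $x\in\BB^n$. Put $z=(x,w)\in\BB^N$ and $g=b_0+\sum_jb_jz_j+\sum_{j<k}b_{jk}z_jz_k$. The \emph{weight}, \emph{positive weight} and \emph{range} of $g$ are
\[
\|g\|=\sum_{j\ge1}|b_j|+\sum_{j<k}|b_{jk}|,\qquad
\|g\|_+=\sum_{j<k}\max(b_{jk},0),\qquad
\osc g=\max g-\min g .
\]
All three are subadditive, and the weight bounds the other two. Quadratizations with disjoint sets of new variables can be added to quadratize a sum. The range measures the loss in approximate minimization: a point whose value is within $\varepsilon\osc g$ of $\min g$ gives an $x$ whose value is within $\varepsilon\osc g$ of $\min f$.

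Define $\hat g$ on $[0,1]^N$ by replacing $z_jz_k$ with $\min(z_j,z_k)$ if $b_{jk}<0$, and with $\max(0,z_j+z_k-1)$ if $b_{jk}>0$. The \emph{roof dual} is $\roof(g)=\min\hat g\le\min g$; see \cite{HHS84}. We have
\begin{equation}\label{e-roof}
\roof(g)\ge\max g-\|g\|\qquad\text{and}\qquad\roof(g)\ge\min g-\tfrac12\|g\|_+ .
\end{equation}
The first inequality holds term by term. For the second, round a minimizer of $\hat g$ at a uniformly random threshold. A product $z_jz_k$ then has expectation $\min(z_j,z_k)$, which exceeds $\max(0,z_j+z_k-1)$ by at most $\frac12$.

Throughout, $f$ is not constant, $L_i=\max|\partial_if|$, and $\Lambda(f)=\sum_iL_i$. For $\sigma\in\RR^n_{\ge0}$ write $\sigma x=(\sigma_1x_1,\ldots,\sigma_nx_n)$. Call $\sigma$ \emph{admissible} if for every $y\in\BB^n$ there is a vector $\xi(y)$ with $\|\xi(y)\|_2\le1$ and
\begin{equation}\label{e-adm}
f(x)\le f(y)+\langle\xi(y),\sigma x-\sigma y\rangle\qquad\text{for all }x\in\BB^n .
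\end{equation}
Equivalently, $f(x)=F(\sigma x)$ for a concave $1$-Lipschitz function $F$ on Euclidean space. We set
\[
\rho(f)=\inf\{\|\sigma\|_2:\sigma\text{ admissible}\}.
\]
The choice $\sigma_i=\sqrt{L_i\Lambda}$, $\xi_i(y)=(1-2y_i)\sqrt{L_i/\Lambda}$ gives the second inequality in
\[
\osc f\le\rho(f)\le\Lambda(f),
\]
and the first is immediate from \eqref{e-adm}. Implied constants are absolute unless a parameter is declared fixed.

\subsection{Literature Review}

Rosenberg \cite{Ros75} enforces $w=xy$ by a multiple of
\[
p(x,y,w)=xy-2xw-2yw+3w,
\]
which is $0$ if $w=xy$ and at least $1$ otherwise. \emph{Term-wise} methods \cite{KZ04,FD05,Ish11} give each monomial its own new variables, while the methods of \cite{BG14,FGBZ11} share variables among terms. Many further identities are collected in \cite{Dat19}.

Anthony, Boros, Crama and Gruber \cite{ABCG17} proved that $\Theta(2^{n/2})$ new variables are necessary and sufficient in the worst case. We recall their construction, which we use to dispose of rounding errors.

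\begin{lemma}\label{l-small}
Every $f:\BB^n\to\RR$ has a quadratization with $O(2^{n/2})$ new variables and weight $O(5^n\max|f|)$.
\end{lemma}

\begin{proof}
Split the variables into two halves, and introduce a variable for each product of two or more variables from the same half. In these variables $f$ is quadratic, and $\sum_S|a_S|\le M:=3^n\max|f|$. Tie each new variable to a product with one factor fewer by a penalty $2Mp$. If some penalty is nonzero, the total is at least $M\ge f(x)$. The weight is $O(2^{n/2}M)$.
\end{proof}

Coefficient size has been optimized within particular families of substitutions \cite{BOA13}, and for gadgets of individual constraints \cite{TSSW00,AL24}. Lower bounds on interaction strength are known for quantum gadgets, in a different model \cite{Har24}. Kolmogorov \cite{Kol12} characterized generalizations of roof duality by bisubmodularity, and showed that for quadratic functions the roof dual is the best of them. Kahl and Strandmark \cite{KS12} optimize over classes of cubic and quartic relaxations by linear programming. We know of no earlier result that determines the order of the optimal weight, range or roof dual over all quadratizations of an arbitrary function.

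\section{Robust Penalties and the Least Weight}

Rosenberg's penalties are expensive because each one alone must outweigh whatever can be gained by violating it. We use instead penalties that grow with the distance from a correct assignment.

Let $h:\BB^k\to\BB^r$, and give its coordinates \emph{prices} $\pi_1,\ldots,\pi_r\ge0$ with total $T$. A quadratic function $P(z,w)$ is a \emph{penalty for $h$} if
\begin{itemize}
\item[(P1)] for every $y\in\BB^k$ there is a $w$ with $P(h(y),w)=0$;
\item[(P2)] for every $(z,w)$ there is a $y\in\BB^k$ with $P(z,w)\ge\sum_j\pi_j|z_j-h_j(y)|$.
\end{itemize}
We also let a coordinate $z_j$ run over a progression $\{a,a+\eta,\ldots,a+M\eta\}$. It then stands for $a+\sum_ip_i\beta_i$, where the $\beta_i$ are $O(\log(M+1))$ bits. The place values $p_i$ are $\eta,2\eta,4\eta,\ldots$, the last one reduced so that they sum to $M\eta$. The bit $\beta_i$ gets price $\pi_jp_i$. Then (P2) holds as written, and $z_j$ contributes $\pi_jM\eta$ to $T$.

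Our tool is an assignment tester, also called a PCP of proximity \cite{DR06,BGHSV06}. We use the following theorem of Dinur \cite[Section~9]{Din07}, which builds on \cite{BS08}; see also \cite{GM07}. Alphabet symbols are written here in binary.

\begin{quote}
There are constants $q$ and $\varepsilon_0>0$, and a polynomial-time algorithm that turns a satisfiable Boolean circuit of size $s$, with input vector $X$, into $s(\log s)^{O(1)}$ constraints. Each constraint involves at most $q$ bits of $X$ and of a new binary vector $Y$. If $X$ is accepted, then some $Y$ satisfies all constraints. For all $X$ and $Y$, the fraction of violated constraints is at least $\varepsilon_0$ times the relative Hamming distance from $X$ to the nearest accepted input.
\end{quote}

\begin{lemma}\label{l-circuit}
If $h$ is computed by a circuit of size $s\ge k+r$, then it has a penalty of weight $O(T)$ with $s(\log s)^{O(1)}$ variables.
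\end{lemma}

\begin{proof}
Assume $T=1$. Consider the circuit whose inputs are $y$ and $\lceil s\pi_j\rceil$ copies of each $z_j$, and which accepts when every copy of every $z_j$ equals $h_j(y)$. It has size $O(s)$ and at most $2s$ inputs. Apply the tester, and quadratize the violation indicator of each constraint by Lemma~\ref{l-small}. Let $P$ be $2/\varepsilon_0$ times the average of these quadratizations, with all copies of each $z_j$ identified. All variables other than $z$, including $y$, are counted in $w$.

The weight is $O(1)$, and (P1) is clear. If the nearest accepted input is the one generated by $y'$, then its relative distance is at least $\frac1{2s}\sum_js\pi_j|z_j-h_j(y')|$. This gives (P2).
\end{proof}

Suppose that $f_0$ takes its values in a progression, and that $\pi_i\ge\max|\partial_if_0|$. Let $P$ be a penalty for $y\mapsto(y,f_0(y))$ with prices $(\pi_1,\ldots,\pi_n,1)$. For every $(x,t,w)$ there is then a $y$ with
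\begin{equation}\label{e-basic}
t+P(x,t,w)\ \ge\ f_0(y)+\sum_i\pi_i|x_i-y_i|\ \ge\ f_0(x).
\end{equation}
By (P1) the value $f_0(x)$ is attained. Hence $t+P$ is a quadratization of $f_0$.

\begin{theorem}\label{t-weight}
Every quadratization $g$ of $f$ has $\|g\|\ge\Lambda(f)/2$. There is one with $\|g\|=O(\Lambda(f))$ and $\ell(\log\ell)^{O(1)}$ new variables.
\end{theorem}

\begin{proof}
Flipping $x_i$ changes $g$, and hence $f$, by at most the sum of the absolute coefficients of the terms of $g$ containing $x_i$. Summing over $i$ gives $\Lambda\le2\|g\|$.

For the construction put $\eta=\Lambda/\ell$. Round each nonconstant coefficient of $f$ down to a multiple of $\eta$, obtaining $f_0$. The coefficients of $f-f_0$ lie in $[0,\eta)$. A chain of penalties $p$, each with multiplier $1$, quadratizes a positive monomial of degree $k$ with weight $O(k)$ and at most $k$ new variables. So $f-f_0$ has a quadratization of weight $O(\eta\ell)=O(\Lambda)$ with at most $\ell$ new variables.

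If $x_i$ occurs in $\ell_i$ terms, then $\pi_i=L_i+\eta\ell_i$ bounds $|\partial_if_0|$, and $\sum_i\pi_i\le2\Lambda$. Thus $(f_0(y)-f_0(0))/\eta$ is an integer in $[-2\ell,2\ell]$. It suffices to compute it modulo the least power of two exceeding $4\ell$, which takes $O(\ell\log\ell)$ gates. Apply Lemma~\ref{l-circuit} and \eqref{e-basic}, with total price $T\le6\Lambda$.
\end{proof}

\noindent\textbf{Remarks and Examples}:
\begin{itemize}
\item Every $f:\BB^n\to[0,1]$ has a quadratization of weight $O(n)$, although $\sum_S|a_S|$ can be exponential.
\item The proof works with any upper bounds in place of the $L_i$. Given such bounds, it takes polynomial time for rational input.
\item If $f$ is cubic, then each $\partial_if$ is quadratic. Write it as $b+s^{\mathsf T}Qs$ in $\pm1$ variables, as in Section~\ref{s-range}, and let $M=\max s^{\mathsf T}Qt$ over sign vectors $s,t$. By \eqref{e-decouple} below, $L_i\le|b|+M\le3L_i$. Semidefinite programming approximates $M$ within a constant factor \cite{AN06}. So a quadratization of a cubic function with weight within a constant factor of the optimum can be found in polynomial time.
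\end{itemize}

\section{The Best Roof Dual}

Large coefficients need not weaken the roof dual, as submodular functions show. So the lower bound of Theorem~\ref{t-weight} does not by itself limit roof duality. Nevertheless the same parameter gives the answer.

\begin{theorem}\label{t-roof}
If $f$ has degree $d$, then every quadratization $g$ of $f$ satisfies
\[
\roof(g)\le\avg f-\frac{\Lambda(f)}{4d^2+2}.
\]
The quadratization of Theorem~\ref{t-weight} satisfies $\roof(g)\ge\avg f-O(\Lambda(f))$.
\end{theorem}

\begin{proof}
The second claim follows from \eqref{e-roof}. For the first, we turn the variables $x_j$ into $\frac12$ one at a time.

Given $u\in\{0,\frac12,1\}^N$ and $z\in\BB^N$, define $u'$ and $z'$ as follows. Put $u'_k=u_k$ if $u_k=z_k$, and $u'_k=\frac12$ otherwise. Put $z'_k=z_k$ if $u_k=\frac12$, and $z'_k=u_k$ otherwise. Then
\begin{equation}\label{e-exchange}
2\hat g(u')+g(z')\le2\hat g(u)+g(z).
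\end{equation}
This is a consequence of bisubmodularity \cite{Kol12}, and we also check it directly. Since $2u'+z'=2u+z$, linear terms give equality. Up to linear terms, $\hat g$ is a nonnegative combination of the functions $|z_j-z_k|$ and $|z_j+z_k-1|$. Our operations commute with complementing a coordinate, so it suffices to treat $|z_j-z_k|$.
\begin{itemize}
\item If $u_j=u_k=\frac12$, nothing changes on these two coordinates.
\item If both are integral, then $z'=u$ and $u'=(u+z)/2$ there, and the triangle inequality applies.
\item If $u_j$ is integral and $u_k=\frac12$, then either nothing changes or $u'_j=u'_k$. In the latter case the left side is at most $1$ and the right side is at least $1$.
\end{itemize}

Fix $y\in\BB^n$ and an ordering of $[n]$. Let $C_j$ be the subcube in which the variables preceding $j$ are free and the others agree with $y$. Start from $u=(y,w)$ with $w$ optimal, so that $\hat g(u)=f(y)$, and treat the indices in order. At step $j$ choose any $x\in C_j$. Let $z$ consist of $x$ with its $j$th coordinate flipped, together with optimal values of the new variables. Then $z'$ has $x$-part $x$, and the $x$-part of $u'$ differs from that of $u$ only in that $u'_j=\frac12$. By \eqref{e-exchange},
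\[
\hat g(u')\le\hat g(u)-\tfrac12(2y_j-1)\partial_jf(x).
\]
Replace $u$ by $u'$ and continue. With the best choices of $x$ we reach a point $u$ whose $x$-part is $(\frac12,\ldots,\frac12)$ and for which
\begin{equation}\label{e-chain}
\hat g(u)\le f(y)-\frac12\sum_j\max_{x\in C_j}\,(2y_j-1)\partial_jf(x).
\end{equation}

Now choose $y$ uniformly, and order the indices by independent uniform times in $[0,1]$. The values of $\partial_jf$ on $C_j$ do not depend on $y_j$. So the $j$th maximum in \eqref{e-chain} has expectation $\frac12\EE\osc(\partial_jf|_{C_j})$.

Let $a$ and $b$ maximize and minimize $\partial_jf$ on $\BB^n$. Let $a',b'\in C_j$ agree with them on the free coordinates. Conditionally on the time of $j$ being $t$, each other coordinate is free with probability $t$, independently. Hence the conditional expectation of $\partial_jf(a')-\partial_jf(b')$ is a polynomial $\psi(t)$ of degree less than $d$, with $\psi(1)=\osc\partial_jf$.

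Expansion in Legendre polynomials on $[0,1]$ gives $\|\psi\|_\infty^2\le d^2\|\psi\|_2^2\le d^2\|\psi\|_\infty\|\psi\|_1$. Therefore
\[
\EE\osc(\partial_jf|_{C_j})\ge\|\psi\|_1\ge d^{-2}\osc\partial_jf .
\]
So some $u$ with $x$-part $(\frac12,\ldots,\frac12)$ satisfies
\begin{equation}\label{e-half}
\hat g(u)\le\avg f-\frac1{4d^2}\sum_j\osc\partial_jf .
\end{equation}

Finally, let $m_j$ be the distance from $0$ to the interval $[\min\partial_jf,\max\partial_jf]$. Then $L_j\le m_j+\osc\partial_jf$. Start from a random point, and set each variable with $m_j>0$ to its better value. This shows that $\min f\le\avg f-\frac12\sum_jm_j$. Together with \eqref{e-half} we obtain $\Lambda\le(2+4d^2)(\avg f-\roof(g))$.
\end{proof}

\noindent\textbf{Remarks and Examples}:
\begin{itemize}
\item Fix $d\ge3$, and let $f$ contain all monomials of degree $d$, with random coefficients $\pm1$. By Hoeffding's inequality and a union bound, with high probability all $L_i=O(n^{d/2})$. Then $\avg f-\roof(g)=O(n^{d/2+1})$ for the quadratization of Theorem~\ref{t-weight}.

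\item For the same $f$, every term-wise quadratization has $\avg f-\roof(g)=\Omega(n^d)$. To see this, remove from the gadget of each monomial the terms without new variables. The relaxation of their sum at $(\frac12,\ldots,\frac12)$ is at most the average of that sum. What remains of each gadget quadratizes a function of degree $d$ with a top coefficient $\pm1$, so one of its derivatives has range at least $2^{2-d}$. Apply \eqref{e-half} to these remainders, which share no terms and no new variables.

\item If $f$ is the parity function with values $0$ and $1$, then \eqref{e-chain} gives $\roof(g)\le1-n/2$ for every quadratization. So for functions with values in $[0,1]$, the worst case of the best achievable gap $\min f-\roof(g)$ is $\Theta(n)$.

\item Some dependence on $d$ is necessary. The function $-x_1\cdots x_d$ has $\Lambda=d$, and its submodular quadratization \cite{FD05} has roof dual $-1$.
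\end{itemize}

\section{Penalties from Tables}

An arbitrary map $h:\BB^n\to\BB^r$ needs about $2^n$ gates, up to polynomial factors. To use only about $2^{n/2}$ variables, we store its table in the coefficients of the penalty. The circuit guesses a row of the table, and a separate quadratic function checks the guess.

Let $r\le n^{O(1)}$, and fix prices with total $T$. For $K=2^\kappa\le2^n$ write $y=(a,a')$ with $a\in\BB^\kappa$. The \emph{row} $R_a$ lists the values $h(a,a')$ for all $a'$, and has $r2^n/K$ bits.

By \cite{Spi96} there are constants $c_0,\gamma>0$ such that strings of any length $k$ can be encoded, by linear-size circuits, into a code of length between $k$ and $c_0k$ and relative distance at least $\gamma$. We write $E(R)\in\{-1,1\}^D$ for such an encoding of a possible row $R$, repeated as often as needed.

Suppose that we have priced vectors $U(a,R)$, $V(a,R)$ and a quadratic function $Q(u,v)\ge0$ such that
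\begin{itemize}
\item[(Q1)] $Q(U(a,R_a),V(a,R_a))=0$ for all $a$;
\item[(Q2)] if $R\ne R_a$, then for all $(u,v)$ the sum of $Q(u,v)$ and the priced distance from $(u,v)$ to $(U(a,R),V(a,R))$ is at least $T$.
\end{itemize}
Let $P^*$ be the penalty given by Lemma~\ref{l-circuit} for the map
\[
(y,R)\mapsto\bigl(\text{entry $a'$ of $R$},\ U(a,R),\ V(a,R)\bigr).
\]
Then $P^*+Q$ is a penalty for $h$. Indeed, (P1) follows from (Q1). For (P2), take the pair $(y,R)$ supplied by property (P2) of $P^*$. If $R=R_a$ we are done, since $Q\ge0$. Otherwise $P^*+Q\ge T$ by (Q2), and $T$ bounds the right side of (P2).

Our first check is a linear associative memory in the sense of \cite{Koh72}.

\begin{lemma}\label{l-table}
The map $h$ has a penalty of range $O(T)$ with $2^{n/2}n^{O(1)}$ variables.
\end{lemma}

\begin{proof}
Take $\kappa=\lfloor n/2\rfloor$ and $nK\le D\le2^{n/2}n^{O(1)}$. For vectors $\tau_1,\ldots,\tau_D\in\BB^\kappa$ define
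\[
U_j(a,R)=E(R)_j(-1)^{\langle a,\tau_j\rangle}\quad(j\in[D]),\qquad
V_b(a)=(-1)^{\langle a,b\rangle}\quad(b\in\BB^\kappa).
\]
These are computed by $Dn^{O(1)}$ gates. Let $Y$ be the $D\times K$ matrix with columns $U(a,R_a)$.

Choose the $\tau_j$ independently and uniformly. Then the rows of $Y$ are independent, have squared length $K$, and have the identity as second moment matrix. For such rows the matrix Chernoff bound \cite[Theorem~1.1]{Tro12} gives
\[
\Pr\bigl(\|Y\|_{\rm op}^2\ge6D\bigr)\le K(e/6)^{6D/K}<1 .
\]
Fix the $\tau_j$ so that $\|Y\|_{\rm op}^2\le6D$, and put $A=\frac1K\sum_aU(a,R_a)V(a)^{\mathsf T}$. The $V(a)$ are orthogonal, so $AV(a)=U(a,R_a)$ and $\|A\|_{\rm op}^2\le6D/K$.

Let $T'=9T/\gamma$. Give each $u_j$ the price $T'/D$ and each $v_b$ the price $T'/K$, and let
\[
Q(u,v)=\frac{T'}D\,\|u-Av\|_2^2 .
\]
Then (Q1) holds and $0\le Q\le12T'$. If $R\ne R_a$, then with $U=U(a,R)$ and $V=V(a)$,
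\begin{align*}
4\gamma D\le\|U-AV\|_2^2&\le3\left(\|U-u\|_2^2+\|u-Av\|_2^2+\|A(v-V)\|_2^2\right)\\
&\le36\left(\|U-u\|_1+\|u-Av\|_2^2+\tfrac DK\|v-V\|_1\right).
\end{align*}
This is (Q2). The total price is $O(T)$, so $P^*$ also has range $O(T)$.
\end{proof}

Our second check has no positive quadratic terms. It stores the rows in the induced matchings of a Ruzsa--Szemer\'edi graph \cite{RS78}, built from Behrend's spheres \cite{Beh46}. See \cite{AMS13} for related constructions, and \cite{GKK12} for the use of such matchings to carry information.

\begin{theorem}\label{t-positive}
Fix $\varepsilon>0$. Every $f:\BB^n\to[0,1]$ has a quadratization $g$ with $O(2^{(1/2+\varepsilon)n})$ new variables and $\|g\|_+=O(n^{5+1/(2\varepsilon)})$. The same bound holds for $\min f-\roof(g)$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large. Round the values of $f$ down to multiples of $8^{-n}$, obtaining $f_0$. Lemma~\ref{l-small} quadratizes $f-f_0$ with weight $O(1)$. By \eqref{e-basic} and \eqref{e-roof}, it remains to find a suitable penalty for $h(y)=(y,f_0(y))$ with unit prices. Here $r=O(n)$ and $T=n+1$.

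\emph{Parameters.} Let $C=\lceil1/(4\varepsilon)\rceil$, and let $m$ be the least positive integer with
\begin{equation}\label{e-m}
m^{(2C+1)m-4C-3}\ge4c_0r2^n .
\end{equation}
Then $m\le n$, and minimality gives $m^{(2C+1)m}\le2^nn^{O(1)}$. Put $k=m^C$, $X=[mk]^m$ and $X'=[mk+k]^m$. Then
\[
|X'|\le e|X|\le2^{(\frac12+\frac1{4C+2})n}n^{O(1)} .
\]
Let $K$ be the largest power of two not exceeding $k^m/(mk^2)$, so that $K\le2^n$. Let $B=|X|/(mk)^2$. By \eqref{e-m} we have $c_0r2^n/K\le B/2$. So we can arrange that $B/4\le D\le B/2$.

\emph{The matchings.} The squared length of a vector in $[k]^m$ takes at most $mk^2$ values. Hence we can choose $K$ distinct vectors $\nu_a\in[k]^m$ of equal length. The function $\langle\cdot,\nu_a\rangle$ takes at most $(mk)^2$ values on $X$, so it has a level set $X_a\subseteq X$ of size at least $B$. Consider the matching $\{(p,p+\nu_a):p\in X_a\}$ between $X$ and a disjoint copy of $X'$.

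These matchings are edge-disjoint, and each is induced in their union. Indeed, suppose $p,p'\in X_a$ and $p+\nu_b=p'+\nu_a$. Then $\langle\nu_b,\nu_a\rangle=\langle\nu_a,\nu_a\rangle$, whence $b=a$ and $p=p'$.

\emph{The check.} Name the first $2D$ edges of the $a$th matching $e(a,j,s)$, with $j\in[D]$ and $s=\pm1$. Let $G$ consist of the edges $e(a,j,s)$ with $s\ne E(R_a)_j$. A pair $(a,R)$ \emph{selects} the $D$ edges $e(a,j,E(R)_j)$. Let $U(a,R)\in\BB^X$ be $1$ exactly at their left ends, and let $V(a,R)\in\BB^{X'}$ be $0$ exactly at their right ends. Give all these coordinates the price $T/(\gamma D)$, and let
\[
Q(u,v)=\frac T{\gamma D}\sum_{(p,q)\in G}u_p(1-v_q).
\]
If $R=R_a$, no selected edge is in $G$. As the matching is induced, (Q1) follows. If $R\ne R_a$, at least $\gamma D$ selected edges are in $G$, and they are vertex-disjoint. Each of them either contributes to $Q(u,v)$ or has an end at which $(u,v)$ differs from $(U,V)$. This gives (Q2).

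\emph{The cost.} A circuit reads $\nu_a$ and the level of $X_a$ from a list with $K\le|X|$ entries, and marks the points of $X_a$. Sorting networks \cite{Bat68} bring the marked points next to the symbols of $E(R)$ and return them to their places. This gives $U$, and a shift by $\nu_a$ followed by negation gives $V$. So $P^*$ has $|X|n^{O(1)}=O(2^{(1/2+\varepsilon)n})$ variables. Its weight is
\[
O(T|X|/D)=O(Tm^2k^2)=O(n^{2C+3}),
\]
while $\|Q\|_+=0$.
\end{proof}

\section{The Least Range}\label{s-range}

The range of a quadratic function can be far below its weight, because terms cancel. The next theorem says exactly how much can be gained from this, up to a constant factor.

\begin{theorem}\label{t-range}
Every quadratization $g$ of $f$ has $\osc g\ge\rho(f)/48$. There is one with $\osc g=O(\rho(f))$ and $2^{n/2}n^{O(1)}$ new variables.
\end{theorem}

The lower bound uses the factorization form of Grothendieck's inequality \cite{Pis12}, which was applied to bounded quadratic polynomials in \cite{AAIKS16}. It states that if $|s^{\mathsf T}Qt|\le R$ for all sign vectors $s,t$, then there are probability vectors $\mu,\mu'$ with
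\[
|s^{\mathsf T}Qt|\le2R\,\|s\|_\mu\|t\|_{\mu'}\quad\text{for all real }s,t,\qquad\text{where }\|s\|_\mu^2=\sum_j\mu_js_j^2 .
\]
The upper bound writes each $\xi(y)$ as an average of sign vectors with bounded coefficients, a Kashin representation in the terminology of \cite{LV10}. We need an additional sign condition on these coefficients to keep the minimum exact.

\begin{proof}
\emph{Lower bound.} Let $R=\osc g$. Put $s_j=1-2z_j$, and add a coordinate $s_0=1$. Then $g=b+q(s)$, where $b$ is a constant, $q(s)=s^{\mathsf T}Qs$, and $Q$ is symmetric with zero diagonal. Since $q$ is even and multilinear, its range on $[-1,1]^{N+1}$ is $R$. So for sign vectors $s,t$,
\begin{equation}\label{e-decouple}
|s^{\mathsf T}Qt|=\left|q\!\left(\tfrac{s+t}2\right)-q\!\left(\tfrac{s-t}2\right)\right|\le R .
\end{equation}
Let $\alpha$ be the average of $\mu$, $\mu'$ and the uniform probability vector. Then $|s^{\mathsf T}Qt|\le6R\|s\|_\alpha\|t\|_\alpha$ for all real $s,t$. In particular, $\sum_j(Qs)_j^2/\alpha_j\le36R^2$ for every sign vector $s$.

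Fix $y\in\BB^n$ and an optimal $w$. Let $s$ and $s+\Delta$ be the sign vectors of $(y,w)$ and $(x,w)$. Then
\[
f(x)-f(y)\le2\Delta^{\mathsf T}Qs+\Delta^{\mathsf T}Q\Delta\le\sum_{i=1}^n\lambda_i|x_i-y_i|,
\qquad\lambda_i=4|(Qs)_i|+24R\alpha_i .
\]
Put $\sigma_i=48R\sqrt{\alpha_i}$ and $\xi_i(y)=(1-2y_i)\lambda_i/\sigma_i$. Then \eqref{e-adm} holds, and $\|\xi(y)\|_2\le(24R+24R)/(48R)=1$. The vector $\sigma$ does not depend on $y$, so $\rho(f)\le\|\sigma\|_2\le48R$.

\medskip
\emph{Upper bound.} Scale $f$ by a power of two so that $\frac1{16}\le\rho(f)<\frac18$. We construct a quadratization of range $O(1)$. Let $\eta=4^{-n}$. Take an admissible vector of length at most $\frac18$, multiply it by $4$, and round its entries up to positive multiples of $\eta$. The result $\sigma$ has $\|\sigma\|_2\le1$, and satisfies \eqref{e-adm} with vectors $\xi(y)$ of length at most $\frac14$.

Round the values of $f$ down to multiples of $\eta^2$, obtaining $f_0$. By Lemma~\ref{l-small}, applied to $f-f_0$, it suffices to quadratize $f_0$.

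Let $\Phi$ be a family of $O(n^2)$ vectors in $\{-1,1\}^n$ whose coordinates are uniform and $4$-wise independent \cite{ABI86}. Let $\EE$ denote the average over $\phi\in\Phi$. For a unit vector $\theta$ we have $\EE\langle\phi,\theta\rangle^2=1$ and $\EE\langle\phi,\theta\rangle^4\le3$. H\"older's inequality then gives $\EE|\langle\phi,\theta\rangle|\ge1/\sqrt3$. For $c\in\RR^\Phi$ define
\[
S(c)=\EE\,c_\phi\phi,\qquad J(x,c)=\langle\sigma x,S(c)\rangle .
\]
By Cauchy--Schwarz, $\|S(c)\|_2^2\le\EE c_\phi^2$. So the bilinear function $J$ satisfies $|J|\le1$ on $\BB^n\times[-1,1]^\Phi$.

Fix $y$, and call $\phi$ \emph{heavy} if $|\langle\phi,\sigma y\rangle|>10$. At most a fraction $\frac1{100}$ of $\Phi$ is heavy. Consider the vectors $c\in[-1,1]^\Phi$ with
\begin{equation}\label{e-heavy}
c_\phi=-\operatorname{sign}\langle\phi,\sigma y\rangle\qquad\text{for all heavy }\phi .
\end{equation}
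Their images $S(c)$ form a compact convex set. Its support function at a unit vector $\theta$ is at least
\[
\EE|\langle\phi,\theta\rangle|-2\,\EE\bigl[\mathbf 1_{\rm heavy}|\langle\phi,\theta\rangle|\bigr]\ge\frac1{\sqrt3}-\frac2{10}>\frac14 .
\]
Hence the set contains $\xi(y)$. Round the corresponding $c$ to multiples of $\eta$. We obtain $c(y)\in[-1,1]^\Phi$ that satisfies \eqref{e-heavy} and $\|S(c(y))-\xi(y)\|_2\le\eta$.

Now let $x\in\BB^n$ and $c\in[-1,1]^\Phi$ be arbitrary. Put
\[
\delta=\|\sigma x-\sigma y\|_2^2=\sum_i\sigma_i^2|x_i-y_i|,\qquad\Delta=c-c(y).
\]
If $x\ne y$ then $\delta\ge\eta^2$, so the two rounding errors in \eqref{e-adm} add up to at most $\eta\sqrt\delta+\eta^2\le2\delta$. Thus, whether or not $x=y$,
\[
f_0(x)-f_0(y)\le J(x,c(y))-J(y,c(y))+2\delta .
\]
By \eqref{e-heavy}, $\Delta_\phi\langle\phi,\sigma y\rangle\ge0$ for every heavy $\phi$. Using also $|\Delta_\phi|\le2$, we get
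\begin{align*}
J(x,c)-J(x,c(y))&=\EE\,\Delta_\phi\langle\phi,\sigma y\rangle+\langle\sigma x-\sigma y,S(\Delta)\rangle\\
&\ge-10\,\EE|\Delta_\phi|-\tfrac12\left(\delta+\EE\Delta_\phi^2\right)\ \ge\ -11\,\EE|\Delta_\phi|-\tfrac12\delta .
\end{align*}
With $t(y)=f_0(y)-J(y,c(y))$, these two inequalities give
\begin{equation}\label{e-key}
f_0(x)\le t(y)+J(x,c)+3\sum_i\sigma_i^2|x_i-y_i|+11\,\EE|c_\phi-c_\phi(y)| .
\end{equation}
Equality holds for $y=x$ and $c=c(x)$.

The numbers $t(y)$ are multiples of $\eta^2/|\Phi|$ in an interval of length at most $3$. So the map $h(y)=(y,c(y),t(y))$ has $O(n^3)$ output bits. Give its coordinates the prices $3\sigma_i^2$, $11/|\Phi|$ and $1$, respectively. The total price is at most $3+22+3$. Let $P$ be the penalty of Lemma~\ref{l-table}, and put
\[
g=t+J(x,c)+P(x,c,t,w).
\]
This is quadratic in $x$, $w$ and the bits of $c$ and $t$, and it has range $O(1)$. By (P2) and \eqref{e-key} it is always at least $f_0(x)$. By (P1) it attains this value.
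\end{proof}

\noindent\textbf{Remarks and Examples}:
\begin{itemize}
\item The positive monomial $x_1\cdots x_d$ has $\rho=\sqrt d$. Admissibility forces $\sigma_i\ge L_i=1$. Conversely, for $\sigma=(1,\ldots,1)$ let $\xi(y)$ be the unit vector of a coordinate with $y_i=0$, or zero if there is none. So the least range is $\Theta(\sqrt d)$. Rosenberg's chain has range of order $d$, and the quadratization of \cite{Ish11} has range of order $d^2$.

\item For this monomial $f_0=f$, and $c(y)$ comes from a linear program of polynomial size. So Lemma~\ref{l-circuit} can replace Lemma~\ref{l-table}, and range $O(\sqrt d)$ is reached with $d^{O(1)}$ new variables.

\item The negative monomial $-x_1\cdots x_d$ has $\rho=d$. At $y=(1,\ldots,1)$, condition \eqref{e-adm} forces $|\xi_i|\sigma_i\ge1$ for all $i$, so $\|\sigma\|_2\ge d=\Lambda$. In terms of range, negative monomials are therefore harder than positive ones, the reverse of the situation for the number of new variables \cite{FD05,BCR20}.

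\item If $f$ has values in $[0,1]$, then $\rho(f)\le n$. In the worst case, the resulting range $O(n)$ is optimal by the previous example, and the number of variables is optimal up to a polynomial factor by \cite{ABCG17}.
\end{itemize}

\section{Conclusions}

The least weight of a quadratization is governed by $\Lambda(f)$, and so is the best roof dual in fixed degree. Neither is governed by the size of the coefficients of $f$. The least range is governed by the Euclidean parameter $\rho(f)$. The lower bounds hold for any number of new variables.

The constructions inherit the very large constants of the PCP theorem, so they show what is possible and are not meant for direct use. It would be valuable to find a simple construction of weight $O(\Lambda(f))$, even for cubic functions. Theorem~\ref{t-roof} determines the distance of the best roof dual from the average only up to a constant factor. It does not decide when the bound is exact, or which variables it fixes.

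Two questions about size also remain. Can the range $O(\rho(f))$ always be reached with $\ell^{O(1)}$ new variables? Can the roof duality gap $O(n)$ for functions with values in $[0,1]$ be reached with $2^{n/2}n^{O(1)}$ new variables?

\begin{thebibliography}{99}\small
\bibitem{AAIKS16} S. Aaronson, A. Ambainis, J. Iraids, M. Kokainis, J. Smotrovs. Polynomials, quantum query complexity, and Grothendieck's inequality. \emph{CCC}, 2016.
\bibitem{ABI86} N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms} 7, 1986.
\bibitem{AMS13} N. Alon, A. Moitra, B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. \emph{J. Eur. Math. Soc.} 15, 2013.
\bibitem{AN06} N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.} 35, 2006.
\bibitem{AL24} C. Ans\'otegui, J. Levy. SAT, gadgets, Max2XOR and quantum annealers. arXiv:2403.00182.
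\bibitem{ABCG17} M. Anthony, E. Boros, Y. Crama, A. Gruber. Quadratic reformulations of nonlinear binary optimization problems. \emph{Math. Program.} 162, 2017.
\bibitem{BOA13} R. Babbush, B. O'Gorman, A. Aspuru-Guzik. Resource efficient gadgets for compiling adiabatic quantum optimization problems. arXiv:1307.8041.
\bibitem{Bat68} K. E. Batcher. Sorting networks and their applications. \emph{AFIPS Spring Joint Computer Conference}, 1968.
\bibitem{Beh46} F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA} 32, 1946.
\bibitem{BGHSV06} E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. \emph{SIAM J. Comput.} 36, 2006.
\bibitem{BS08} E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. \emph{SIAM J. Comput.} 38, 2008.
\bibitem{BCR20} E. Boros, Y. Crama, E. Rodr\'iguez-Heck. Compact quadratizations for pseudo-Boolean functions. \emph{J. Comb. Optim.} 39, 2020.
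\bibitem{BG14} E. Boros, A. Gruber. On quadratization of pseudo-Boolean functions. \emph{ISAIM}, 2012; arXiv:1404.6538.
\bibitem{Dat19} N. Dattani. Quadratization in discrete optimization and quantum mechanics. arXiv:1901.04405.
\bibitem{Din07} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM} 54, 2007.
\bibitem{DR06} I. Dinur, O. Reingold. Assignment testers: towards a combinatorial proof of the PCP theorem. \emph{SIAM J. Comput.} 36, 2006.
\bibitem{FGBZ11} A. Fix, A. Gruber, E. Boros, R. Zabih. A graph cut algorithm for higher-order Markov random fields. \emph{ICCV}, 2011.
\bibitem{FD05} D. Freedman, P. Drineas. Energy minimization via graph cuts: settling what is possible. \emph{CVPR}, 2005.
\bibitem{GKK12} A. Goel, M. Kapralov, S. Khanna. On the communication and streaming complexity of maximum bipartite matching. \emph{SODA}, 2012.
\bibitem{GM07} O. Goldreich, O. Meir. Bridging a small gap in the gap amplification of assignment testers. Comment 3 on ECCC TR05-046, 2007; revised 2019.
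\bibitem{HHS84} P. L. Hammer, P. Hansen, B. Simeone. Roof duality, complementation and persistency in quadratic 0--1 optimization. \emph{Math. Program.} 28, 1984.
\bibitem{Har24} D. Harley et al. Going beyond gadgets: the importance of scalability for analogue quantum simulators. arXiv:2306.13739.
\bibitem{Ish11} H. Ishikawa. Transformation of general binary MRF minimization to the first-order case. \emph{IEEE Trans. PAMI} 33, 2011.
\bibitem{KS12} F. Kahl, P. Strandmark. Generalized roof duality. \emph{Discrete Appl. Math.} 160, 2012.
\bibitem{Koh72} T. Kohonen. Correlation matrix memories. \emph{IEEE Trans. Comput.} 21, 1972.
\bibitem{Kol12} V. Kolmogorov. Generalized roof duality and bisubmodular functions. \emph{Discrete Appl. Math.} 160, 2012.
\bibitem{KZ04} V. Kolmogorov, R. Zabih. What energy functions can be minimized via graph cuts? \emph{IEEE Trans. PAMI} 26, 2004.
\bibitem{LV10} Yu. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory} 56, 2010.
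\bibitem{Pis12} G. Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49, 2012.
\bibitem{Ros75} I. G. Rosenberg. Reduction of bivalent maximization to the quadratic case. \emph{Cahiers Centre \'Etudes Rech. Op\'er.} 17, 1975.
\bibitem{RS78} I. Z. Ruzsa, E. Szemer\'edi. Triple systems with no six points carrying three triangles. \emph{Colloq. Math. Soc. J\'anos Bolyai} 18, 1978.
\bibitem{Spi96} D. A. Spielman. Linear-time encodable and decodable error-correcting codes. \emph{IEEE Trans. Inform. Theory} 42, 1996.
\bibitem{TSSW00} L. Trevisan, G. B. Sorkin, M. Sudan, D. P. Williamson. Gadgets, approximation, and linear programming. \emph{SIAM J. Comput.} 29, 2000.
\bibitem{Tro12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\end{thebibliography}

\end{document}
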